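# The Gap of Submodular Decomposition in Associative Markov Networks with Label-Dependent Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular decomposition (SMD) computes the Kleinberg–Tardos lower bound for associative networks in which every edge carries a separate weight for every label. For Potts weights this bound is within a factor 2 of the minimum energy. We ask what replaces that factor for general weights, and answer in terms of how the edges rank the labels. If the rankings are not single-peaked on a common axis, the gap is infinite and every finite approximation is NP-hard. Otherwise they define a PQ-tree, and the worst-case gap equals, up to absolute constants, the number of registers needed to evaluate that tree. In particular, a ranking shared by all edges gives a gap of at most 8 for any number $P$ of labels. A hierarchy of labels gives a gap of the order of its Strahler number, and two opposite rankings give exactly $2P-3$. The upper bounds come with efficient roundings. Under the Unique Games Conjecture no polynomial algorithm has a better ratio than the gap.

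## 1 Introduction

Finding the most probable state of a Markov random field is NP-hard, so many inference methods compute a lower bound on the energy instead. It is then important to know how far from the minimum this bound can be.

Let $(\mathcal V,\mathcal E)$ be a graph, let $[P]=\{1,\dots,P\}$ be the labels, $P\ge2$, and let $\Delta$ be the simplex of probability vectors on $[P]$. We identify label $p$ with the unit vector $\mathbf 1_p$. Up to an additive constant, every associative energy [18] has the form

$$E(x)=\sum_{j\in\mathcal V}\sum_{p=1}^P\theta_{jp}x_{jp}+\frac12\sum_{(i,j)\in\mathcal E}\sum_{p=1}^P C_{ij,p}\,|x_{ip}-x_{jp}|,\qquad \theta,C\ge0, \tag{1}$$

where each $x_j$ is a unit vector. Denote its minimum by $E^*$. The submodular decomposition of Osokin, Vetrov and Kolmogorov [15] bounds $E^*$ using one graph cut per label. By [15, Theorems 1 and 2], its best bound $L_*$ is the minimum of (1) over all $x_j\in\Delta$, and is also the value of the standard LP relaxation.

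If $C_{ij,p}$ does not depend on $p$, then $E^*\le2L_*$ by Kleinberg and Tardos [10]. SMD does not need this assumption, and without it much less is known. The guarantees of [10] and of $\alpha$-expansion [2] deteriorate with the ratio between the weights on an edge. The guarantee of [18] concerns maximizing a score and does not bound $E^*/L_*$. Results on metric labeling [5, 10] need one metric for all edges, which here means $C_{ij,p}=w_{ij}c_p$. For that case Kuroki and Matsui [12] obtained a constant factor. At the other extreme, (1) is an instance of submodular cost allocation [4], which in general admits no finite factor unless P = NP [7].

The general theory of constraint satisfaction treats the number of labels as a constant. Dalmau, Krokhin and Manokaran [6] showed that an LP gap is finite exactly when a suitable Lipschitz rounding exists, and constructed such roundings from lattice operations. Kozik and Živný [11] recently proved a dichotomy for a related class of problems. These results do not determine how the factor grows with the label set.

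In this paper we determine that growth for every set of rankings of the labels, with no restriction on the magnitudes of the weights. The upper bound comes from a biased random walk down a tree. For the lower bound we show that every rounding must be a walk down the same tree, and that no bias can save more than ours does, up to a constant factor.

Section 2 defines the tree and states the classification. Sections 3 and 4 prove the upper and the lower bound. Section 5 sharpens two special cases and treats shape priors. Section 6 lists open questions.

## 2 Rankings and the Gap

Let $\mathcal F$ be a family of nonempty proper subsets of $[P]$. We call (1) an *$\mathcal F$-network* if every sublevel set $\{p: C_{ij,p}\le t\}$ belongs to $\mathcal F\cup\{\emptyset,[P]\}$. Thus $\mathcal F$ records only how the edges rank the labels. Put

$$d_A(x,y)=\frac12\sum_{p\notin A}|x_p-y_p|.$$

Integrating over $t$ shows that each pairwise term of an $\mathcal F$-network is a nonnegative combination of the functions $d_A$, $A\in\mathcal F\cup\{\emptyset\}$. Conversely, every nonnegative multiple of one such $d_A$ is an admissible term. We allow parallel edges, since subdividing an edge changes neither $E^*$ nor $L_*$.

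**Definition 1** *The gap $\alpha(\mathcal F)$ is the least $\alpha$ such that $E^*\le\alpha L_*$ for all $\mathcal F$-networks, or $\infty$ if there is none. An axis for $\mathcal F$ is an ordering of the labels in which every member of $\mathcal F$ is an interval.*

Along an axis the weights of each edge first weakly decrease and then weakly increase. In the language of voting, the edges have single-peaked preferences for cheap labels.

**Theorem 1** *If $\mathcal F$ has no axis, then $\alpha(\mathcal F)=\infty$. Moreover, it is NP-hard to decide whether $E^*=0$, even for $\mathcal F$-networks with $L_*=0$.*

Appendix A contains the proof. From now on $\mathcal F$ has an axis, and the labels are numbered along it. For fixed $P$ the lattice criterion of [6] already gives some constant approximation factor. Our concern is its size.

Two sets *overlap* if they intersect and neither contains the other. Split $\mathcal F$ into the connected components of this relation. The union of a component is an interval, and the ends of its members cut it into *blocks*. A component with one member has one block. Any other component has at least three.

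**Lemma 1** *The set $[P]$, the singletons, and the unions and blocks of all components form a rooted tree under inclusion. The children of the union of a component with several members are its blocks.*

**Proof.** Let $\mathcal C$ be a component with union $U$, and let $A\in\mathcal F\setminus\mathcal C$ meet $U$. If $A$ contains a member of $\mathcal C$, it contains every member overlapping that one, hence all of $U$. Otherwise each member of $\mathcal C$ contains $A$ or misses it, so $A$ lies in one block.

If the unions of two components meet, then some member $A$ of one is strictly contained in a member of the other. By the above, $A$ lies in a block of the other. So does every member overlapping $A$, and hence the whole component of $A$. Both claims follow. ∎

This is the PQ-tree of Booth and Lueker [1], described through overlap components as in [13]. We call the union of a component with several members an *ordered* vertex, and every other internal vertex *free*. Each member of $\mathcal F$ is a vertex or a union of consecutive children of an ordered vertex. Each child of a free vertex is a singleton or the union of a component.

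**Definition 2** *Put $K(v)=0$ for a leaf. For a free vertex whose children satisfy $K(v_1)\ge K(v_2)\ge\dots$, put*

$$K(v)=\max\{K(v_1),\,K(v_2)+1\}.$$

*For an ordered vertex with children $v_1,\dots,v_k$ from left to right, put*

$$K(v)=\min\Big\{\max_i\big(K(v_i)+i-1\big),\ \max_i\big(K(v_i)+k-i\big)\Big\}. \tag{2}$$

*Let $K(\mathcal F)\ge1$ be the value at the root.*

The number $K+1$ counts registers in the manner of Sethi and Ullman [17]. A free vertex accumulates its arguments in any order. An ordered vertex stores all of them, reading from either end.

**Theorem 2** *If $\mathcal F$ has an axis, then*

$$\frac{K(\mathcal F)}{11}\ \le\ \alpha(\mathcal F)\ \le\ 25\,\big(K(\mathcal F)+1\big).$$

*A labeling of expected energy at most $25(K(\mathcal F)+1)L_*$ can be found in polynomial time.*

For example:

| Family $\mathcal F$ | $K(\mathcal F)$ |
|---|---|
| empty (Potts), or a chain (one ranking) | $1$ |
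| laminar (a hierarchy of labels) | the Strahler number, at most $\log_2P$ |
| dyadic intervals, $P$ a power of two | $\log_2P$ |
| prefixes and suffixes (two opposite rankings) | $P-1$ |

The order of the children matters. Nest ordered vertices, each having two leaves and the next vertex as children. If the nested child is always at an end, then $K=2$. If it is always in the middle, then $K=(P+1)/2$.

Ene, Vondrák and Wu [8] proved the following (see also [6, Theorem 1]). For any finite set of nonnegative cost functions that includes the Potts function, approximation below the gap of the standard LP is NP-hard under the Unique Games Conjecture. This applies to the functions $d_A$ together with the unary indicators. Under that conjecture, Theorem 2 therefore gives the order of the best polynomial-time ratio for every $\mathcal F$ with an axis.

## 3 Rounding Along the Tree

Write $K=K(\mathcal F)$, $\varepsilon=1/K$ and $x(v)=\sum_{p\in v}x_p$. Number the children of a free vertex as in Definition 2, and give them weights $w(v_i)=\min\{i-1,1\}$. Number the children of an ordered vertex from the end that attains the minimum in (2), and put $w(v_i)=i-1$. The weights on any path from the root to a leaf then sum to at most $K$.

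We define a random label $f(x)$ simultaneously for all $x\ge0$ with $1\le x([P])\le2$, by walking from the root to a leaf. Each vertex has its own independent random variables, which are shared by all $x$. At a vertex $v$ put $m_i=x(v_i)$ and $m=x(v)$.

* **Free vertex.** Let $Z_i$ be independent standard exponential variables. Put $\tilde m_1=m_1$, and $\tilde m_i=(1+\varepsilon)m_i$ for $i\ge2$. Move to the child minimizing $Z_i/\tilde m_i$.
* **Ordered vertex.** Let $h=1/2$ with probability $\varepsilon$, and $h=1$ otherwise. Take a sequence of independent uniform points of $(0,2]$, and let $\tau$ be $h$ times its first term not exceeding $m$. Move to the child $v_i$ with
$$m_{i+1}+\dots+m_k<\tau\le m_i+\dots+m_k.$$

Exponential clocks [3], thresholds [5] and rounding along a balanced tree (see [14]) are known tools. What we add is the bias against the first child. It pays for arbitrarily many steps of weight zero.

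**Lemma 2** *At a vertex with $m>0$ there are numbers $\gamma_i,\sigma_i$ with the following properties. The walk moves to $v_i$ with probability at most $\gamma_im_i/m$. Increasing $m_i$ by $\delta$ changes the move with probability at most $\sigma_i\delta/m$. Finally,*

$$0\le\gamma_1\le1,\quad \sigma_1=(K+1)(1-\gamma_1);\qquad \gamma_i=1+\varepsilon,\quad\sigma_i=(2+\varepsilon)w(v_i)\quad(i\ge2).$$

**Proof.** Let $\pi_i$ be the probability of moving to $v_i$, and put $t=1-m_1/m$. Note that $(K+1)\varepsilon=1+\varepsilon$.

At a free vertex $\pi_i=\tilde m_i/(m(1+\varepsilon t))$, so we take $\gamma_1=1/(1+\varepsilon t)$. Increasing $\tilde m_i$ by $\delta'$ can only switch the move to $v_i$. The probability of a switch is thus the increase of $\pi_i$, which is at most $(1-\pi_i)\delta'/m$. For $i\ge2$ this is at most $(1+\varepsilon)\delta/m$. For $i=1$ we use

$$1-\pi_1=\frac{(1+\varepsilon)t}{1+\varepsilon t}=(K+1)(1-\gamma_1).$$

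At an ordered vertex the density of $\tau$ is at most $(1+\varepsilon)/m$. Since $\max\{1-2t,0\}\le(1-t)^2$,

$$\pi_1=(1-\varepsilon)(1-t)+\varepsilon\max\{1-2t,0\}\le(1-t)(1-\varepsilon t),$$

so we take $\gamma_1=1-\varepsilon t$. When $m$ grows by $\delta$, the threshold $\tau$ changes with probability $\delta/(m+\delta)$, independently of its old value, and it can only increase.

For $i=1$ the move changes only if $\tau$ changes and its old value is at most $tm$. This has probability at most $(1+\varepsilon)t\delta/m=\sigma_1\delta/m$. For $i\ge2$ the move changes only if $\tau$ changes or lies in one of the $i-1$ intervals of length $\delta$ swept by the moving boundaries. This has probability at most $(1+(1+\varepsilon)(i-1))\delta/m\le\sigma_i\delta/m$. ∎

**Lemma 3** *If $\delta\ge0$ and both $x$ and $x+\delta\mathbf 1_p$ are in the domain of $f$, then*

$$\Pr[f(x)=p]\le e\,x_p,\qquad \Pr[f(x)\ne f(x+\delta\mathbf 1_p)]\le(3e-2)(K+1)\delta.$$

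**Proof.** Let $u_0,u_1,\dots$ be the path from the root to $p$, stopped at the first vertex of zero $x$-mass if there is one. Let $\gamma^{(l)},\sigma^{(l)}$ be the numbers of Lemma 2 for the step from $u_l$ to $u_{l+1}$. Put $\rho_0=1$ and $\rho_{l+1}=\rho_l\gamma^{(l)}$.

The walk for $x$ reaches $u_l$ with probability at most $\rho_lx(u_l)$. At most $K$ steps have positive weight, so $\rho_l\le(1+\varepsilon)^K\le e$. This proves the first claim.

The two walks can separate only on this path, so they do so with probability at most $\delta\sum_l\rho_l\sigma^{(l)}$. Before the $s$-th step of positive weight we have $\rho_l\le(1+\varepsilon)^{s-1}$. The weights are integers with sum at most $K$, so these steps contribute at most

$$(2+\varepsilon)\sum_{s=0}^{K-1}(1+\varepsilon)^s\le(2K+1)(e-1)$$

to the sum. Together they increase $\rho$ by at most $e-1$.

A step of weight zero contributes $(K+1)(\rho_l-\rho_{l+1})$. Since $\rho$ starts at 1 and stays nonnegative, these decreases total at most $e$. Adding the two contributions proves the second claim. ∎

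**Proof of the upper bound in Theorem 2.** Suppose that $y,z\in\Delta$ agree outside $A\in\mathcal F\cup\{\emptyset\}$. Then their walks coincide or both enter $A$. This is clear if $A$ is empty or a vertex. If $A$ is a union of consecutive children of an ordered vertex, then $\tau$ and all boundaries not strictly inside $A$ are the same for $y$ and $z$. In every case $d_A(f(y),f(z))=0$.

Given $x,y\in\Delta$, choose $z\in\Delta$ equal to $y$ outside $A$, with $z-x$ of constant sign on $A$. Then

$$\|x-z\|_1=2d_A(x,y)+|x(A)-y(A)|\le4d_A(x,y).$$

Raise each of $x$ and $z$ to their coordinatewise maximum, one coordinate at a time. Lemma 3 gives

$$\mathbb E\,d_A(f(x),f(y))\le\Pr[f(x)\ne f(z)]\le4(3e-2)(K+1)\,d_A(x,y).$$

Now apply the same $f$ to all nodes of an optimal relaxed solution. In expectation the unary terms grow by a factor at most $e$, and the pairwise terms by less than $25(K+1)$.

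The tree and the relaxed solution are computable in polynomial time. At an ordered vertex only finitely many masses $m$ occur. Process them in decreasing order, keeping the current term of the sequence if it is at most $m$ and otherwise redrawing it uniformly from $(0,m]$. This samples the required joint law. ∎

## 4 The Lower Bound

Let $\Delta_N$ be the set of nonnegative integer vectors on $[P]$ with sum $N$. A set $A$ is *stable* for a map $f:\Delta_N\to[P]$ if, whenever $x$ and $y$ agree outside $A$, either $f(x)=f(y)$ or both labels lie in $A$. We call $f$ a *selector* if $x_{f(x)}>0$ for all $x$ and every member of $\mathcal F$ is stable.

The first step is a standard minimax argument (compare [6]).

**Lemma 4** *For every $N$ there is a random pair of selectors, $f$ on $\Delta_N$ and $f'$ on $\Delta_{N+1}$, such that $\Pr[f(x)\ne f'(x+\mathbf 1_p)]\le\alpha(\mathcal F)/N$ for all $x$ and $p$.*

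**Proof.** Take any probability distribution $\mu$ on the pairs $(x,p)$, and a number $M>\alpha(\mathcal F)$. Build a network on $\Delta_N\cup\Delta_{N+1}$. Its *hard terms* are a unary cost $M$ for label $p$ at $x$ whenever $x_p=0$, and an edge $2Md_A$ between any two vectors with the same sum that agree outside $A\in\mathcal F$. In addition, join $x$ to $x+\mathbf 1_p$ by the edge $\mu(x,p)d_\emptyset$.

Assign to each node its normalized vector. This costs nothing on the hard terms and at most $1/(N+1)$ on the rest. So some labeling has energy at most $\alpha(\mathcal F)/N<M$. It is a pair of selectors whose $\mu$-average disagreement is at most $\alpha(\mathcal F)/N$. The minimax theorem finishes the proof. ∎

Next, every selector is forced to walk down the tree and to use a threshold at each ordered vertex.

**Lemma 5** *Let $f$ be a selector and $v$ an internal vertex, and fix the coordinates of $x$ outside $v$.*

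1. *Whether $f(x)\in v$ does not depend on the remaining coordinates.*
2. *If $f(x)\in v$, the child containing $f(x)$ depends only on the masses $x(v_i)$. If $v$ is ordered, there is an integer $\tau$, independent of these masses, such that this child is the first $v_i$ from the left with $x(v_1)+\dots+x(v_i)\ge\tau$.*

We prove this in appendix B.

A *walk of mass $m$ on $v$* is a map $g$ that takes each nonnegative integer vector on $v$ with sum $m$ to a label in its support, and satisfies Lemma 5 throughout the subtree of $v$. If we fix the coordinates outside a child $u$ and $g$ lands in $u$, we obtain a walk on $u$. Define

$$\lambda(v)=\liminf_{m\to\infty}\ m\cdot\min_{(g,g')}\ \max_{x,p}\ \Pr[g(x)\ne g'(x+\mathbf 1_p)],$$

where the minimum is over random pairs of walks on $v$ of masses $m$ and $m+1$.

**Lemma 6** *Every vertex satisfies $\lambda(v)\ge K(v)/11$.*

Appendix C gives the proof. Its idea is an adversary who chooses the masses from the root down. If the walk noticeably favours a child, she descends there and exploits the extra probability. Otherwise she forces disagreement at the current vertex and loses little probability on the way down.

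Lemmas 4 and 5 give $\lambda([P])\le\alpha(\mathcal F)$. With Lemma 6 this completes the proof of Theorem 2.

## 5 Special Cases

The constants can be improved at both ends of the range.

**Theorem 3** *If $C_{ij,1}\ge C_{ij,2}\ge\dots\ge C_{ij,P}$ on every edge, then $E^*\le8L_*$.*

**Proof.** Put $R_p=1-x_1-\dots-x_p$ and $r_p=R_p/R_{p-1}$. Take independent uniform $U_p\in(0,1)$, and let $f(x)$ be the first $p$ with $U_p>r_p^2$. Step $p$ is reached with probability $R_{p-1}^2$. Hence steps with $R_{p-1}=0$ can be ignored, and $\Pr[f(x)=p]=R_{p-1}^2-R_p^2\le2x_p$.

The relevant sets are $A=\{n+1,\dots,P\}$ for $n\le P$. The first $n$ steps use only $x_1,\dots,x_n$, and make sense whenever these sum to at most 1. Decrease one of them, $x_q$, by $\delta$. Then $r_q$ grows by $\delta/R_{q-1}$, and each later $r_p$ grows by at most $\delta x_p/R_{p-1}^2$. The outcome of the first $n$ steps therefore changes with probability at most

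$$\sum_{p=q}^nR_{p-1}^2\cdot2\,(\text{growth of }r_p)\le2\delta+2\delta\sum_{p>q}x_p\le4\delta.$$

Comparing $x$ and $y$ with their coordinatewise minimum gives $\mathbb E\,d_A(f(x),f(y))\le8d_A(x,y)$. ∎

For proportional weight vectors the constant of [12] is smaller. Theorem 3 lets every edge have its own metric.

**Theorem 4** *If $\mathcal F$ has an axis, then $\alpha(\mathcal F)\le2P-3$. Equality holds if $\mathcal F$ contains all nonempty proper prefixes and suffixes of the axis.*

The proof is given in appendix D.

The rounding of section 3 also handles the hard star-shape priors used in [15]. Such a prior on class $p$ is a set of inequalities $x_{ip}\le x_{jp}$. Take a Potts energy with $P\ge3$ and such priors on classes $1$ and $P$. Round with the family $\{[P]\setminus\{1\},[P]\setminus\{P\}\}$, for which $K=2$. The two classes are the end children of an ordered root, so each is chosen by comparing its own coordinate with a threshold common to all nodes. The inequalities survive, and the gap of the relaxation that includes them is at most 75 for any number of other classes.

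## 6 Discussion and Future Work

The worst-case quality of the SMD bound is determined, up to an absolute constant, by a tree built from the rankings of the labels. This suggests a rule for designing or learning associative models. Weights may differ between labels by any amount, provided that the edges agree on their order. Several questions are left open:

- What is the exact gap for a common ranking? For unbounded $P$ it lies between the Potts value 2 and 8.
- Does the lower bound of Theorem 2 hold on grids? Our instances use general graphs.
- How does the gap depend jointly on the rankings and on a bound for the ratios of the weights?

# Appendix

## A Proof of theorem 1

We use Tucker's theorem [19]. A family has no axis if and only if there are three labels such that any two of them are joined by a chain of members avoiding the third, with consecutive members intersecting. Feder and Hell [9] used such asteroidal triples in a similar way for list homomorphisms.

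Call the three labels $1,2,3$. For $\{p,q,r\}=\{1,2,3\}$, let $A_1,\dots,A_n$ be a chain from $q$ to $r$ avoiding $p$. The gadget $H_p(i,j)$ is a path from $i$ to $j$ with edges

$$d_{A_1},\dots,d_{A_n},d_{A_n},\dots,d_{A_1}$$

and no unary costs at its inner nodes.

For $x_i,x_j\in\Delta$ supported on $\{1,2,3\}$, the gadget can be completed at zero cost if and only if $x_{ip}=x_{jp}$. The condition is necessary because no $A_l$ contains $p$. It is sufficient because surplus mass can be carried from $q$ to $r$ along the first half of the path, or from $r$ to $q$ along the second. If the ends are integral, so is this completion.

We reduce from positive 1-in-3 satisfiability, which is NP-complete [16]. Restricting a node to a set of labels will mean giving all other labels unary cost 1. Create a node restricted to $\{1,2,3\}$ for each clause. Its label names the position of the true variable.

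Suppose that position $p$ of clause $i$ and position $q$ of clause $j$ hold the same variable. If $p=q$, add $H_p(i,j)$. Otherwise let $r$ be the third label. Add a node $i'$ restricted to $\{p,r\}$, a node $j'$ restricted to $\{q,r\}$, and the gadgets $H_p(i,i')$, $H_r(i',j')$, $H_q(j',j)$. In both cases zero cost is attainable exactly when $x_{ip}=x_{jq}$, and integrally so if $x_i,x_j$ are integral.

Thus $E^*=0$ if and only if the formula is satisfiable. On the other hand, putting mass $1/3$ on each of $1,2,3$ at every clause node shows that $L_*=0$. An unsatisfiable formula gives $\alpha(\mathcal F)=\infty$. ∎

## B Proof of lemma 5

The union of two intersecting stable sets is stable. Indeed, moves inside the two sets can bring all mass of the union to a common label, and each move either preserves $f$ or changes it within the union. Hence the union of every component is stable. So all children of a free vertex are stable, which gives claim 2 for free vertices.

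Now let $v$ be ordered. It is stable, so we may fix the outside coordinates and assume that $f$ always lands in $v$. Let $m$ be the mass of $v$. A *cut* is a gap between consecutive labels of $v$, or one of the two ends of $v$. Call a cut *good* if the event "$f(x)$ lies to its left" depends only on the mass of $v$ to its left.

*Some member has a good cut strictly inside it.* List the members of the component of $v$ so that each one after the first overlaps an earlier one. Let $B$ be the last member that enlarges the running union, and let $U$ be the union of the earlier ones. Then $U$ and $B$ are overlapping stable intervals with union $v$. By symmetry let $U$ be the left one. We show that the right end of $U$, which lies strictly inside $B$, is good.

The event $f(x)\notin U$ is unaffected by moving all mass of $U$ to its leftmost label. After this move $U\cap B$ has no mass, so the event coincides with $f(x)\in B$. That event is unaffected by moves inside $v\setminus U\subseteq B$. So only the mass of $U$ matters.

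*If a good cut lies strictly inside a member $A$, both ends of $A$ are good.* The event that $f(x)$ lies to the left of the right end of $A$ is unaffected by moves inside $A$. Move all mass of $A$ to its leftmost label. No mass now lies between the good cut and the right end. The two cuts therefore define the same event and have the same mass to their left, which proves that the right end is good. The left end is symmetric.

If two members overlap, an end of one lies strictly inside the other. It follows that all boundaries between blocks are good.

For each inner boundary, let $T\subseteq\{0,\dots,m\}$ be the set of left masses for which $f$ lies to its left. Placing no mass between two inner boundaries shows that they have the same $T$. There are at least two inner boundaries, and they can be given any left masses $s\le s'$. So $s\in T$ implies $s'\in T$. Finally $0\notin T$ and $m\in T$, by the support condition. Thus $T=\{\tau,\dots,m\}$, and claim 2 holds.

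Claim 1 is trivial at the root. For any other vertex it follows by induction from claims 1 and 2 for its parent. ∎

## C Proof of lemma 6

Put $c=1/11$ and argue by induction. Leaves are trivial. Placing all mass in a child $u$ shows that $\lambda(v)\ge\lambda(u)$, so we may assume that $K=K(v)$ exceeds $K(u)$ for every child $u$.

If $v$ is free, keep only $v_1$ and $v_2$, in this order, and give the other children no mass. If $v$ is ordered, keep all children. By Definition 2 there are kept children $u,u'$, possibly equal, and integers $1\le a,b\le K$ such that

* $u$ has $a$ kept children on its left, and $K(u)\ge K-a$;
* $u'$ has $b$ kept children on its right, and $K(u')\ge K-b$.

By reflection we may assume $a\le b$.

Suppose that $\lambda(v)<\eta<cK$. Along a sequence $m\to\infty$ there are then random pairs $(g,g')$ whose disagreement probabilities are all at most $\eta/m$. All limits below are taken along this sequence.

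The walk $g$ determines a function $D:\{0,\dots,m\}\to\{0,1\}$ as follows. For any boundary between kept children with mass $s$ on its left, $D(s)=1$ exactly when $g$ lands to the left of that boundary. This is well defined by Lemma 5, and $D(0)=0$, $D(m)=1$. Define $D'$ from $g'$ in the same way, and put $G(s)=\Pr[D(s)=1]$.

**Step 1: disagreement at $v$.** Let $J=\{s_0,\dots,s_1\}\subseteq\{0,\dots,m\}$ have at least $b$ elements, and put $q=\Pr[D(s_0)\ne D(s_1)]$. If $D(s_0)\neq D(s_1)$, then $D(s)\ne D(s+1)$ for some $s,s+1\in J$, and $D'(s+1)$ differs from one of these two values. So one of the events

$$\{\exists s\in J: D(s)\ne D'(s)\},\qquad\{\exists s\in J: D(s)\ne D'(s+1)\}$$

has probability at least $q/2$.

In the first case, take a uniformly random $a$-subset of $J$ as the left masses of the $a$ boundaries to the left of $u$. Give $u$ all remaining mass, and add the extra unit inside $u$. These boundaries keep their left masses, and each $s\in J$ is used with probability $a/|J|$. Hence for some choice of the subset, $g$ and $g'$ enter different children with probability at least $aq/(2|J|)$.

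In the second case, do the same with the $b$ boundaries to the right of $u'$. Give $u'$ all mass to their left, and add the extra unit inside $u'$. Each of their left masses then grows by one.

In either case we obtain a pair $(\hat u,w)\in\{(u,a),(u',b)\}$ and masses of the children such that

$$\beta:=\Pr[g,g'\text{ enter different children}]\ge\frac{wq}{2|J|} \tag{3}$$

when the extra unit is added inside $\hat u$. For some $s\in J$, the child $\hat u$ holds either the first $s$ or the last $m-s$ units of mass.

For $J=\{0,\dots,m\}$ we have $q=1$, so (3) gives $\eta\ge a/2$ in the limit. Therefore $a<2cK$, and

$$\zeta:=\frac a{K-a}<\frac29.$$

**Step 2: disagreement below $v$.** Consider any masses for which a child $\hat u$ has mass $n\ge m/3$, and fix the coordinates outside $\hat u$. Let $\pi=\Pr[g\in\hat u]$, and define $\beta$ as in (3). By Lemma 5, the children entered by $g$ and $g'$ depend neither on the distribution of mass inside $\hat u$ nor on which of its labels gets the extra unit.

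Both walks enter $\hat u$ with probability at least $\pi-\eta/m$. Conditioned on this event, they form a random pair of walks on $\hat u$ of masses $n$ and $n+1$. Choose the distribution inside $\hat u$ and the extra unit by the induction hypothesis. This gives

$$\eta\ \ge\ m\beta+\frac{\pi m}{n}\,cK(\hat u)-o(1), \tag{4}$$

uniformly in the masses.

**Step 3: the walk is almost unbiased.** From now on let $J=\{\lceil m/3\rceil,\dots,\lfloor2m/3\rfloor\}$. Let $s\in J$ and $t=s/m$. Give $u$ the last $m-s$ units, so that $\pi=1-G(s)$. Since $\eta<cK$ and $K(u)\ge K-a$, inequality (4) yields, for large $m$,

$$1-G(s)\le(1+\zeta)(1-t). \tag{5}$$

If $a=b$, give $u'$ the first $s$ units. If $a<b$, then $u$ has a kept child on its right, so we can give $u$ the first $s$ units. Either way (4) yields

$$G(s)\le(1+\zeta)t. \tag{6}$$

Since $1/3\le t\le2/3$, inequalities (5) and (6) imply

$$G(s)\ge(1-2\zeta)t,\qquad 1-G(s)\ge(1-2\zeta)(1-t). \tag{7}$$

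Applied at the two ends of $J$, they also give

$$q\ge G(s_1)-G(s_0)\ge\frac{1-2\zeta}3-o(1).$$

**Step 4: conclusion.** Use the masses of step 1 for this $J$. By (3) we have $m\beta\ge(1-2\zeta)w/2-o(1)$, and by (7) we have $\pi m/n\ge1-2\zeta$. Substitute these into (4) and pass to the limit. Since $w\ge a$ and $c<1/2$,

$$\begin{aligned}\eta&\ge(1-2\zeta)\Big(\frac w2+c(K-w)\Big)\ge(1-2\zeta)\Big(\frac a2+c(K-a)\Big)\\&=cK+a\Big(\frac{1-2\zeta}2-3c\Big)>cK+a\Big(\frac5{18}-\frac3{11}\Big)>cK.\end{aligned}$$

This contradicts the choice of $\eta$. ∎

## D Proof of theorem 4

For the upper bound we use the threshold rounding of [5]. Draw $\tau$ uniformly from $(0,1]$, and let $f(x)$ be the first $p$ with $x_1+\dots+x_p\ge\tau$. This preserves the unary terms in expectation.

Put $\delta_p=|\sum_{q\le p}(x_q-y_q)|$, so that $\delta_0=\delta_P=0$. The probability that exactly one of $f(x),f(y)$ equals $p$ is at most $\delta_{p-1}+\delta_p$. For $A=\emptyset$, the bound $\delta_p\le\frac12\|x-y\|_1$ gives a factor $P-1\le2P-3$. If a nonempty interval $A$ has $n\ge1$ labels on its left, then $n\le P-1$ and

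$$\sum_{p\le n}(\delta_{p-1}+\delta_p)\le(2n-1)\sum_{p\le n}|x_p-y_p|.$$

The labels on the right of $A$ are symmetric. Hence $\mathbb E\,d_A(f(x),f(y))\le(2P-3)\,d_A(x,y)$.

The lower bound is trivial for $P=2$. For $P\ge3$ it suffices to treat the family of prefixes and suffixes. Its tree is a single ordered vertex with $P$ leaves. By Lemma 5, every selector on $\Delta_N$ is given by a threshold $\tau\in\{1,\dots,N\}$.

For large $N$, take the nodes $\Delta_N$ with the hard terms of Lemma 4, where $M=2P$. For $0\le s\le N-2P$, let $x^s$ have partial sums $x^s_1+\dots+x^s_p=s+2p$ for $1\le p<P$. Join $x^s$ to $x^s+\mathbf 1_1-\mathbf 1_P$ by the edge $2d_{\{P\}}$. Also charge $2P$ for label $1$ at the node $2P\,\mathbf 1_1+(N-2P)\mathbf 1_P$, and for label $P$ at the node $(N-2P)\mathbf 1_1+2P\,\mathbf 1_P$. The normalized vectors show that

$$L_*\le1+8P^2/N.$$

A labeling of energy below $2P$ must be a selector with $2P<\tau\le N-2P$. For each $p<P$, the edge with $s=\tau-2p-1$ then receives the labels $p+1$ and $p$. It costs 2 if $p\le P-2$, and 1 if $p=P-1$. So $E^*\ge2P-3$, and letting $N\to\infty$ finishes the proof. ∎
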